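# A Short Proof of the Risk Bound for Uncoupled Regression from Pairwise Comparison Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In *uncoupled regression*, features and target values are observed without being paired. Xu, Honda, Niu and Sugiyama proposed to learn in this setting from pairwise comparisons. Their main theorem bounds the excess risk by a bias term plus terms of order $n^{-1/2}$. Their proof loses a factor $\sqrt{\log n}$, and the known way to remove it needs a packing theorem and Dudley's entropy bound. We give a short proof of the stated rate that needs neither. The idea is to partition the sign vectors of a Rademacher average by random threshold queries. The probability that two functions stay in one cell then cancels the exponential moment of their difference. The only results we cite are the Sauer–Shelah lemma and the basic Rademacher inequality. We also show that the bias term needs a factor of two, which appears in the original proof but not in the original statement.

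## 1 Introduction

When a target variable is sensitive, its values may be released with no link to the individuals they describe. It may still be possible to learn which of two individuals has the larger value. Xu et al. [1] showed how to estimate a regression risk from such comparisons and unlabeled features, a method they call *risk approximation* (RA).

Their main result [1, Theorem 2] concerns bounded classes of finite pseudo-dimension. With $n_{\mathrm U}$ unlabeled points and $n_{\mathrm R}$ comparisons, it bounds the excess risk of RA, with probability $1-\delta$, by

$$
O\left(\sqrt{\frac{\log(1/\delta)}{n_{\mathrm U}}}\right)+O\left(\sqrt{\frac{\log(1/\delta)}{n_{\mathrm R}}}\right)+M\,\mathrm{Err}(w_1,w_2). \tag{1}
$$

The last term is a bias, defined in Section 3. It vanishes for a uniform target and suitable weights.

The proof in [1] differs from (1) in two respects. First, it ends with $2M\,\mathrm{Err}$. We show that this cannot be repaired: (1) is false as printed, even for optimal weights, and $2$ is the best constant. Second, it quotes a deviation bound containing $\sqrt{(\log n)/n}$ and drops the logarithm in the last line. The rate in (1) is nevertheless correct, and obtaining it is the substantial part of a complete proof.

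We prove the theorem under its original hypotheses, with no logarithm of the sample size and with the sharp bias constant. The logarithm is removed by one exponential-moment calculation, Jensen's inequality and the sum of a series.

Section 2 compares this argument with earlier ones, and Section 3 fixes the notation. Section 4 states the main results, and Section 5 applies them to the second method of [1]. Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

Uncoupled regression was studied under monotonicity assumptions by Carpentier and Schlüter [2] and by Rigollet and Weed [3]. The comparison model, the estimators and the split of the error into bias and deviation all come from [1]. We rederive their bias formula by exchanging two samples, in place of their computation with densities.

The standard proof of a deviation bound without the logarithm goes back to Dudley [4]; see [5] for real-valued classes and [6] for a recent account. After symmetrization, it has four steps:

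1. Bound the size of separated sets, by random sampling and the Sauer–Shelah lemma or by Haussler's theorem [7].
2. Construct a net at every scale.
3. Apply a maximal inequality to the links between consecutive nets.
4. Sum over the scales.

Inserting this into [1] gives the simplest earlier route to the full theorem that we know. Newer proofs of the packing bound [8, 9] change only the first step. Our proof also sums over scales, but it replaces the first three steps by inequality (7) below and Jensen's inequality.

The ingredients have precedents. Separating functions by random queries is Dudley's device [4, 5]. Haussler, Kearns and Schapire [10] resample a hypothesis consistent with observed labels and bound the entropy of those labels through the VC dimension. Chaining with information in place of cardinality is developed in [11, 12, 13, 14], and a recent preprint [15] uses posterior means as the chain.

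The closest work is the stochastic chaining of Zhou, Tian and Liu [13] and its formulation through couplings by Chu and Raginsky [14]. The former also recovers the VC rate, with a chain whose distances and information are bounded separately. Zou [16] conditions the maximizer of a Rademacher sum on coarse information obtained from covers. What we have not found in earlier work is the cancellation in (7), which makes it unnecessary to bound any covering number or any distance along the chain.

## 3 Problem Settings

This section recalls the setting of [1] and states the two standard facts that we use. As usual, the suprema and minimizers below are assumed measurable.

### 3.1 Uncoupled Regression Problem

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R$. The target $Y$ has density $f_Y$ and distribution function $F_Y$. Let $\phi$ be convex and differentiable, with $Y$ and $\phi(Y)$ integrable. For $h$ in a class $\mathcal H$ of functions $\mathcal X\to\mathcal Y$, write

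$$
u_h=\phi'(h),\qquad g_h=h\,\phi'(h)-\phi(h).
$$

The Bregman loss of $h$ at $(x,y)$ is $\phi(y)+g_h(x)-y\,u_h(x)$. With $\mathfrak C=\mathbb E\,\phi(Y)$, the risk is therefore

$$
R(h)=\mathfrak C+\mathbb E\,g_h(X)-\mathbb E[Yu_h(X)].
$$

### 3.2 Pairwise Comparison Data

Let $(X',Y')$ be an independent copy of $(X,Y)$. Put $(X^+,X^-)=(X,X')$ if $Y\ge Y'$, and $(X^+,X^-)=(X',X)$ otherwise. The data are $n_{\mathrm U}$ independent copies of $X$ and $n_{\mathrm R}$ independent copies of $(X^+,X^-)$. Let $\hat{\mathbb E}_{\mathrm U}$, $\hat{\mathbb E}_+$ and $\hat{\mathbb E}_-$ denote the empirical means over the copies of $X$, $X^+$ and $X^-$.

Fix $\lambda,w_1,w_2\in\mathbb R$, and set $c_+=w_1-\lambda/2$ and $c_-=w_2-\lambda/2$. The RA objective is

$$
\hat R_{\mathrm{RA}}(h)=\mathfrak C+\hat{\mathbb E}_{\mathrm U}g_h-\lambda\,\hat{\mathbb E}_{\mathrm U}u_h-c_+\hat{\mathbb E}_+u_h-c_-\hat{\mathbb E}_-u_h. \tag{2}
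$$

Its expectation for fixed $h$ is denoted by $R_{\mathrm{RA}}(h)$. Let $\hat h_{\mathrm{RA}}$ and $h^*$ minimize $\hat R_{\mathrm{RA}}$ and $R$ over $\mathcal H$. Finally, define

$$
r(y)=y-2w_1F_Y(y)-2w_2(1-F_Y(y)),\qquad \mathrm{Err}(w_1,w_2)=\mathbb E|r(Y)|.
$$

### 3.3 Pseudo-Dimension and Rademacher Averages

The *pattern* of a function $f$ on point–threshold pairs $(z_1,t_1),\dots,(z_k,t_k)$ is the vector $(\mathbb 1\{f(z_j)>t_j\})_{j\le k}$. The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the largest $k$ such that $\mathcal F$ realizes all $2^k$ patterns on some $k$ pairs. Throughout, $d\ge1$ is an integer, and $S$ is uniform on $\Omega=\{-1,1\}^n$ and independent of the data.

**Fact 1** (Sauer–Shelah [17, 18]). *If $\mathrm{Pdim}(\mathcal F)\le d$, the number of patterns of $\mathcal F$ on any $k\ge0$ pairs is at most $\sum_{i\le d}\binom ki\le(e(k+d)/d)^d$.*

**Fact 2** ([19, Theorem 3.1]). *Let $\mathcal F$ be any class of $[0,1]$-valued functions, and let $Z_1,\dots,Z_n$ be i.i.d. With probability at least $1-\delta$,*

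$$
\sup_{f\in\mathcal F}\Big(\mathbb Ef(Z_1)-\frac1n\sum_{i=1}^n f(Z_i)\Big)\le\frac2n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^nS_if(Z_i)+\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

Fact 2 is symmetrization combined with McDiarmid's inequality, and it says nothing about the size of the expectation on the right. Both facts already underlie the weaker deviation bound quoted in [1].

## 4 Estimation Error Bound for Risk Approximation

This section states the main theorem and shows that its bias term is sharp. The rate comes from the following lemma. Its order of magnitude is classical, and our contribution is the proof in Appendix A.1.

**Lemma 1.** *Let $\mathcal F$ be a nonempty class of $[0,1]$-valued functions with $\mathrm{Pdim}(\mathcal F)\le d$. For any points $z_1,\dots,z_n$,*

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^nS_if(z_i)\le11\sqrt{dn}.
$$

Applying the lemma to the four empirical means in (2) gives the main theorem.

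**Theorem 1.** *Suppose that $\{u_h:h\in\mathcal H\}$ and $\{g_h:h\in\mathcal H\}$ have pseudo-dimension at most $d$, and that $|u_h|\le M$ and $|g_h|\le m$ for all $h\in\mathcal H$. For $\delta\in(0,1)$, put*

$$
K=44\sqrt d+\sqrt{2\log(8/\delta)},\qquad D=\sup_{h,h'\in\mathcal H}\ \sup_{x\in\mathcal X}|u_h(x)-u_{h'}(x)|\le2M.
$$

*Then, with probability at least $1-\delta$,*

$$
R(\hat h_{\mathrm{RA}})\le R(h^*)+\frac{2K(m+|\lambda|M)}{\sqrt{n_{\mathrm U}}}+\frac{2KM(|c_+|+|c_-|)}{\sqrt{n_{\mathrm R}}}+D\,\mathrm{Err}(w_1,w_2).
$$

Appendix A.2 gives the proof. For $\delta\le1/2$ we have $K=O(\sqrt{\log(1/\delta)})$, with a constant depending only on $d$. The sampling terms are therefore those of (1).

If $Y$ is uniform on $[a,b]$ and $(w_1,w_2)=(b/2,a/2)$, then $r(Y)=0$, and RA is consistent at the rate $n_{\mathrm U}^{-1/2}+n_{\mathrm R}^{-1/2}$. If all $u_h$ are nonnegative, as for the squared loss with nonnegative predictions, then $D\le M$ and (1) holds as printed. In general, the coefficient $2M$ is necessary.

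**Theorem 2.** *For every $\kappa<2$, there are a constant $\gamma>0$ and an instance of Theorem 1, with the squared loss and with weights minimizing $\mathrm{Err}$, such that for every fixed $\lambda$,*

$$
\Pr\big[R(\hat h_{\mathrm{RA}})\ge R(h^*)+\kappa M\,\mathrm{Err}(w_1,w_2)+\gamma\big]\to1\qquad(n_{\mathrm U},n_{\mathrm R}\to\infty).
$$

The instance, given in Appendix A.3, has only two hypotheses. Taking $\kappa=1$ disproves the printed form of (1).

## 5 Estimation Error Bound for Target Transformation

The second method of [1], *target transformation* (TT), is RA applied to the target $F_Y(Y)$ and the class $\{F_Y\circ h:h\in\mathcal H\}$, with weights $(1/2,0)$. Let $\hat h_{\mathrm{TT}}\in\mathcal H$ be the resulting minimizer. Since the transformed target is uniform, Theorem 1 applies with no bias and yields the following bound.

**Theorem 3.** *Let $\phi(x)=x^2$, and let $\mathcal Y$ be an interval on which $0<p\le f_Y\le P$. Suppose that $Y=h_{\mathrm{true}}(X)+\varepsilon$, where $h_{\mathrm{true}}:\mathcal X\to\mathcal Y$, $\mathbb E[\varepsilon\mid X]=0$ and $|\varepsilon|\le\sigma$. Suppose also that $\{F_Y\circ h:h\in\mathcal H\}$ has finite pseudo-dimension and that $\mathcal H$ contains $h_{\mathrm{TT}}(x)=F_Y^{-1}(\mathbb E[F_Y(Y)\mid X=x])$. Then, for $\delta\le1/2$, with probability at least $1-\delta$,*

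$$
R(\hat h_{\mathrm{TT}})\le R(h_{\mathrm{true}})+\frac12\Big(\frac{P-p}{p}\,\sigma\Big)^2+O\left(\sqrt{\frac{\log(1/\delta)}{n_{\mathrm U}}}+\sqrt{\frac{\log(1/\delta)}{n_{\mathrm R}}}\right).
$$

See Appendix A.4 for the proof. This implies [1, Theorem 4], whose bias term is $(P\sigma/p)^2$. The proof there also uses, implicitly, that $\mathcal Y$ is an interval and that the noise is conditionally centered.

## 6 Conclusions

We proved the main risk bound of [1] at its stated rate and with the correct bias constant, without nets, packing numbers or an entropy integral. The pseudo-dimension enters only once, to count the cells of a random partition. We did not optimize the numerical constants in the sampling terms.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

For each $s\in\Omega$, fix any $f_s\in\mathcal F$ and put $v(s)=(f_s(z_i))_{i\le n}\in[0,1]^n$. Since the $f_s$ are arbitrary, it suffices to bound $\mathbb E\langle S,v(S)\rangle$.

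**Random cells.** Independently of $S$, draw i.i.d. *queries* $(I_j,T_j)$, $j\ge1$, uniformly from $\{1,\dots,n\}\times[0,1]$. Partition $\Omega$ according to the pattern of $f_s$ on $(z_{I_j},T_j)_{j\le k}$, and let $C_k(s)$ be the cell containing $s$. One query separates $s'$ from $s''$ with probability $\rho=\|v(s'')-v(s')\|_1/n\le1$. Hence

$$
\Pr[s''\in C_k(s')]=(1-\rho)^k\le e^{-k\rho}. \tag{3}
$$

Let $p_k=|C_k(S)|/2^n$. Given the queries, the mean of $1/p_k$ is the number of cells. By Jensen's inequality and Fact 1,

$$
\mathbb E\log(1/p_k)\le L_k:=d\log\frac{e(k+d)}{d}. \tag{4}
$$

Given $S$ and the queries, draw $S^{(k)}$ uniformly from $C_k(S)$, independently for each $k\ge0$. Put $a_k=\mathbb E\langle S,v(S^{(k)})\rangle$. The vector $S^{(0)}$ is independent of $S$. Also, by (3) and the finiteness of $\Omega$, almost surely $v(S^{(k)})=v(S)$ for all large $k$. Using bounded convergence, we get

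$$
a_0=0,\qquad \lim_{k\to\infty}a_k=\mathbb E\langle S,v(S)\rangle. \tag{5}
$$

**One step.** Fix $0\le k<l$ and let $t=\sqrt{2(k+d)/n}$. For fixed $s',s''$, the coordinates of $v(s'')-v(s')$ lie in $[-1,1]$. Thus $\cosh x\le e^{x^2/2}$ gives

$$
2^{-n}\sum_{s\in\Omega}e^{t\langle s,\,v(s'')-v(s')\rangle}\le e^{t^2\|v(s'')-v(s')\|_1/2}=e^{(k+d)\rho}. \tag{6}
$$

Given the queries, each possible value $(s,s',s'')$ of $(S,S^{(k)},S^{(l)})$ has probability $2^{-3n}/(p_kp_l)$, where $p_k,p_l$ are evaluated at $S=s$. Each such value satisfies $s''\in C_k(s')$, because $C_l(s)\subseteq C_k(s)=C_k(s')$. Keeping only this constraint and averaging over the queries,

$$
\mathbb E\Big[p_kp_l\,e^{t\langle S,\,v(S^{(l)})-v(S^{(k)})\rangle}\Big]
\le2^{-2n}\sum_{s',s''}\Pr[s''\in C_k(s')]\cdot2^{-n}\sum_se^{t\langle s,\,v(s'')-v(s')\rangle}\le e^d. \tag{7}
$$

The last inequality holds because the bounds (3) and (6) multiply to $e^{d\rho}\le e^d$. Taking logarithms in (7) and using Jensen's inequality and (4), we obtain

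$$
t\,(a_l-a_k)\le d+L_k+L_l.
$$

**Summation.** Apply this with $k=(4^j-1)d$ and $l=(4^{j+1}-1)d$ for $j=0,1,\dots$. Then $t=2^j\sqrt{2d/n}$, $L_k=d(1+j\log4)$ and $L_l=d(1+(j+1)\log 4)$. By (5), the steps add up to

$$
\mathbb E\langle S,v(S)\rangle\le\sqrt{\frac{dn}2}\,\sum_{j\ge0}\frac{3+(2j+1)\log4}{2^j}=\frac{6+6\log4}{\sqrt2}\sqrt{dn}<11\sqrt{dn}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

**Bias.** The event $Y=Y'$ has probability zero. Exchanging $(X,Y)$ and $(X',Y')$ therefore gives

$$
\mathbb E\,u_h(X^+)=2\,\mathbb E[u_h(X)\mathbb 1\{Y>Y'\}]=2\,\mathbb E[F_Y(Y)u_h(X)].
$$

The same holds for $X^-$ with $1-F_Y$ in place of $F_Y$. When we take expectations in (2), the terms in $\lambda$ cancel, leaving

$$
R_{\mathrm{RA}}(h)=R(h)+\mathbb E[r(Y)u_h(X)]. \tag{8}
$$

**Deviation.** Consider a class of $[-B,B]$-valued functions with pseudo-dimension at most $d$, and rescale it to $[0,1]$. Apply Fact 2 to the rescaled functions $f$ and to the functions $1-f$, which have the same Rademacher average, each with failure probability $\delta/8$. By Lemma 1, with probability at least $1-\delta/4$, all empirical means over $n$ samples in the original class differ from their expectations by at most

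$$
2B\left(22\sqrt{\frac dn}+\sqrt{\frac{\log(8/\delta)}{2n}}\right)=\frac{BK}{\sqrt n}.
$$

A union bound over the four means in (2) shows that, with probability at least $1-\delta$,

$$
\sup_{h\in\mathcal H}|\hat R_{\mathrm{RA}}(h)-R_{\mathrm{RA}}(h)|\le\eta:=\frac{K(m+|\lambda|M)}{\sqrt{n_{\mathrm U}}}+\frac{KM(|c_+|+|c_-|)}{\sqrt{n_{\mathrm R}}}.
$$

On this event, the minimality of $\hat h_{\mathrm{RA}}$ gives $R_{\mathrm{RA}}(\hat h_{\mathrm{RA}})-R_{\mathrm{RA}}(h^*)\le2\eta$. By (8),

$$
R(\hat h_{\mathrm{RA}})-R(h^*)\le2\eta+\mathbb E_{X,Y}\big[r(Y)\big(u_{h^*}(X)-u_{\hat h_{\mathrm{RA}}}(X)\big)\big]\le2\eta+D\,\mathrm{Err}(w_1,w_2).\qquad\blacksquare
$$

### A.3 Proof of Theorem 2

Let $U$ and $W$ be independent and uniform on $[0,1]$ and $[1,2]$, respectively. Take $\mathcal Y=[-1,1]$ and put

$$
Y=U-\tfrac18\cos(2\pi U),\qquad\zeta=-\operatorname{sign}\cos(2\pi U),\qquad X=\zeta W.
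$$

The map $U\mapsto Y$ has derivative at least $1-\pi/4>0$. Hence $(X,Y)$ has a density and $F_Y(Y)=U$.

Since $\zeta$ equals $1$ for $U\in(1/4,3/4)$ and $-1$ for $U\notin[1/4,3/4]$, we have $\mathbb E\zeta=\mathbb E[\zeta U]=0$. Thus, for all weights,

$$
\mathrm{Err}(w_1,w_2)\ge\mathbb E[\zeta\,r(Y)]=\mathbb E[\zeta Y]=\tfrac18\,\mathbb E|\cos(2\pi U)|=:\beta>0.
$$

Equality holds at $(w_1,w_2)=(1/2,0)$, and we use these weights.

Let $\phi(x)=x^2$ and $h_a(x)=a\operatorname{sign}(x)$. Take $\mathcal H=\{h_1,h_{-c}\}$ with $0<c<1$. The hypotheses of Theorem 1 hold with $d=1$, $m=1$ and $M=2$. By the definition of $R$ and by (8),

$$
R(h_a)=\mathfrak C+a^2-2a\beta,\qquad R_{\mathrm{RA}}(h_a)=\mathfrak C+a^2.
$$

By the law of large numbers, $\hat h_{\mathrm{RA}}=h_{-c}$ with probability tending to one. Its excess risk is at least

$$
R(h_{-c})-R(h_1)=c^2-1+2(1+c)\beta.
$$

As $c\to1$, this tends to $4\beta=2M\,\mathrm{Err}(1/2,0)$. For a fixed $c$ close enough to $1$, it therefore exceeds $\kappa M\,\mathrm{Err}(1/2,0)$ by some $\gamma>0$. $\blacksquare$

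### A.4 Proof of Theorem 3

Write $F=F_Y$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X$. Replacing $Y$ by $F(Y)$ leaves the comparisons unchanged almost surely. In the transformed problem, $u_h=2F\circ h$ and $g_h=(F\circ h)^2$. Both are bounded, strictly increasing functions of $F\circ h\in[0,1]$, so both classes have finite pseudo-dimension.

The function $F\circ h_{\mathrm{TT}}$ is the conditional mean of $F(Y)$. The transformed excess risk of $h$ is therefore $\|F\circ h-F\circ h_{\mathrm{TT}}\|^2$. With $\eta$ as in Appendix A.2, Theorem 1 and $f_Y\ge p$ give, with probability at least $1-\delta$,

$$
p^2\|\hat h_{\mathrm{TT}}-h_{\mathrm{TT}}\|^2\le\|F\circ\hat h_{\mathrm{TT}}-F\circ h_{\mathrm{TT}}\|^2\le2\eta.
$$

The function $y\mapsto F(y)-\frac{P+p}2y$ is $\frac{P-p}2$-Lipschitz on $\mathcal Y$. Since $\mathbb E[\varepsilon\mid X]=0$, almost surely

$$
p\,|h_{\mathrm{TT}}(X)-h_{\mathrm{true}}(X)|\le\Big|\mathbb E\Big[F(Y)-F(h_{\mathrm{true}}(X))-\tfrac{P+p}2\,\varepsilon\ \Big|\ X\Big]\Big|\le\frac{P-p}2\,\sigma.
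$$

Combining the two bounds by $\|f+g\|^2\le2\|f\|^2+2\|g\|^2$ yields

$$
R(\hat h_{\mathrm{TT}})-R(h_{\mathrm{true}})=\|\hat h_{\mathrm{TT}}-h_{\mathrm{true}}\|^2\le\frac{4\eta}{p^2}+\frac12\Big(\frac{P-p}p\,\sigma\Big)^2.\qquad\blacksquare
$$
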